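# On Proving the Kernelized Trade-off in Invariant Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair and privacy-preserving learning call for representations that retain a target attribute while suppressing a semantic one. Sadeghi, Dehdashtian, and Boddeti showed that, in a reproducing kernel Hilbert space (RKHS), the leading eigenfunctions of a generalized eigenvalue problem balance these goals optimally. Their proof delegates the optimization to the theory of generalized Rayleigh quotients. This raises two questions: 1) *How little machinery does the theorem need?* and 2) *When do its eigenfunctions exist?* We give a self-contained proof that combines one $r\times r$ QR factorization with an extremal argument for a single function. It uses no operator square root, eigenbasis expansion, or trace inequality. The same argument identifies all optimal encoders, decides when one exists, and gives the optimal value when none does.

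## 1 Introduction

A learned representation $Z=\boldsymbol f(X)$ is often required to be informative about a target $Y$ and uninformative about a semantic attribute $S$. When $Y$ and $S$ are dependent, these requirements compete. Sadeghi et al. (2022) formalize the competition as follows.

**Definition 1.** For $0\le\lambda<1$, the kernelized trade-off is

$$
\sup_{\boldsymbol f\in\mathcal A_r}\Big\{J(\boldsymbol f):=(1-\lambda)\,\mathrm{Dep}(\boldsymbol f(X),Y)-\lambda\,\mathrm{Dep}(\boldsymbol f(X),S)\Big\}. \tag{1}
$$

The set $\mathcal A_r$ of $r$-dimensional disentangled encoders and the dependence measure $\mathrm{Dep}$ are specified in Section 3.

Their main result, Theorem 3 of that paper, solves (1) by the eigenfunctions of the $r$ largest eigenvalues of an operator pair. The proof rewrites (1) as a generalized Rayleigh quotient problem and cites its solution. On an infinite-dimensional RKHS, the standard justification of that solution has four steps. We replace each by a more elementary one.

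| Standard route | This paper |
|---|---|
| Whiten by $(\Sigma_{XX}+\gamma I)^{-1/2}$ | Read the constraint as an inner product |
| Show that cross-covariance operators are Hilbert–Schmidt | Apply dominated convergence once |
| Construct a complete eigenbasis and expand in it | Find one eigenfunction as good as a given function |
| Apply Fan's maximum principle | Triangularize an $r\times r$ matrix |

The idea is that rotating a representation does not change $J$. After a suitable rotation, the $i$-th component of any encoder is no better than the $i$-th eigenfunction.

**Summary of Contributions:** i) We prove the main theorem for all $\lambda$, $r$, and $\gamma>0$, allowing repeated eigenvalues of either sign. ii) We read off all optimizers from the equality case. iii) We show that the theorem's implicit premise, that the $r$ largest eigenvalues exist, holds exactly when (1) has an optimizer, and that it can fail. iv) We obtain the empirical solution as a special case.

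## 2 Related Work

### 2.1 Invariant Representation Learning

Sadeghi et al. (2019) found closed-form encoders for a linear dependence measure, and Sadeghi et al. (2022) treated the measure used here. Dehdashtian et al. (2024) extended the empirical solution to conditional fairness criteria. All three appeal to known results on trace optimization. Akbari et al. (2026) construct related encoders by maximizing a matrix Rayleigh quotient on successive orthogonal complements. In contrast, we prove the optimization step directly for the population problem.

### 2.2 Trace Maximization

**Proofs through an Eigenbasis:** The matrix version of the theorem is the maximum principle of Fan (1949). The usual proof expands the competing vectors in an eigenbasis and bounds the total weight on each eigenvector. Another uses Cauchy interlacing (see Garcia et al., 2026, Section 11).

**Proofs through an Adapted Basis:** Choosing bases adapted to nested subspaces is an old technique (Wielandt, 1955). The arguments closest to ours are the inductive proofs for best-fit subspaces (Blum et al., 2020, Chapter 3) and extremal partial traces (Tao, 2012, Section 1.3). Mhanna (2015) uses a related triangular choice of vectors. Our Lemma 1 is this idea, with the induction condensed into one QR factorization.

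### 2.3 Variational and Kernel Methods

Obtaining an eigenfunction as an extremum is the classical first step toward the spectral theorem (Riesz & Sz.-Nagy, 1955). We use that step but never need completeness of the eigenfunctions. Our use of dominated convergence is a form of the known compactness of the embedding of an RKHS into $L^2$ (Steinwart & Scovel, 2012).

The ingredients are therefore classical. The simplification we claim is a complete proof of the RKHS theorem from fewer prerequisites. We do not claim to shorten the matrix case: once an eigenbasis is granted, Fan's computation is about as short as Lemma 1.

## 3 Problem Setting

### 3.1 Notation

All spaces are real. Bold lowercase letters denote vectors or columns of functions, and bold uppercase letters denote matrices. We write $\Sigma^*$ for an adjoint and $\boldsymbol L^\dagger$ for a pseudo-inverse.

Besides Cauchy–Schwarz, Parseval's identity, Riesz representation, and dominated convergence, we use two textbook facts:

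- Every real square matrix, singular or not, equals $\boldsymbol Q\boldsymbol R$ with $\boldsymbol Q$ orthogonal and $\boldsymbol R$ upper triangular.
- In a Hilbert space, the closed unit ball is weakly sequentially compact, and orthonormal sequences converge weakly to zero.

### 3.2 Problem Setup

Let $(X,Y,S)$ be jointly distributed, and fix $\gamma>0$ as in the source paper.

**Assumption 1.** For each $U\in\{X,Y,S\}$, $\mathcal H_U$ is an RKHS of measurable functions whose kernel satisfies $\kappa_U:=\mathbb E[k_U(U,U)]<\infty$. The spaces $\mathcal H_Y$ and $\mathcal H_S$ are separable.

The source paper also assumes that $\mathcal H_X$ is universal, which we do not need. For an integer $1\le r\le\dim\mathcal H_X$, the feasible set is

$$
\mathcal A_r:=\big\{\boldsymbol f\in\mathcal H_X^r:\ \mathrm{Cov}(f_i(X),f_j(X))+\gamma\langle f_i,f_j\rangle_{\mathcal H_X}=\delta_{ij}\big\}.
$$

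For $U\in\{Y,S\}$ and an orthonormal basis $\mathcal U_U$ of $\mathcal H_U$, the dependence measure is

$$
\mathrm{Dep}(\boldsymbol f(X),U):=\sum_{j=1}^r\sum_{\beta\in\mathcal U_U}\mathrm{Cov}^2(f_j(X),\beta(U)).
$$

In each of the three spaces, the reproducing property gives

$$
\beta(U)^2\le\|\beta\|_{\mathcal H_U}^2\,k_U(U,U). \tag{2}
$$

By Cauchy–Schwarz and Riesz representation, the identity $\langle\Sigma_{UX}f,\beta\rangle_{\mathcal H_U}=\mathrm{Cov}(f(X),\beta(U))$ therefore defines a bounded operator $\Sigma_{UX}:\mathcal H_X\to\mathcal H_U$, with

$$
\|\Sigma_{UX}f\|_{\mathcal H_U}^2\le\kappa_U\,\mathbb E[f(X)^2]. \tag{3}
$$

## 4 Choice of Inner Product

Define two symmetric bilinear forms on $\mathcal H_X$:

$$
\begin{aligned}
c(f,g)&:=\mathrm{Cov}(f(X),g(X))+\gamma\langle f,g\rangle_{\mathcal H_X},\\
b(f,g)&:=(1-\lambda)\langle\Sigma_{YX}f,\Sigma_{YX}g\rangle_{\mathcal H_Y}-\lambda\langle\Sigma_{SX}f,\Sigma_{SX}g\rangle_{\mathcal H_S}.
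\end{aligned}
$$

By (2), $\gamma\|f\|_{\mathcal H_X}^2\le c(f,f)\le(\gamma+\kappa_X)\|f\|_{\mathcal H_X}^2$. Thus $c$ is a complete inner product with the same weakly convergent sequences as the original one. **From now on, orthogonality and unit length in $\mathcal H_X$ refer to $c$.** The set $\mathcal A_r$ consists of the orthonormal $r$-tuples, and Parseval's identity gives

$$
J(\boldsymbol f)=\sum_{i=1}^r q(f_i),\qquad q(f):=b(f,f).
$$

**Lemma 1.** *Let $\boldsymbol f\in\mathcal A_r$ and $u_1,\dots,u_r\in\mathcal H_X$. There is an orthogonal matrix $\boldsymbol Q$ such that $\boldsymbol g=\boldsymbol Q^T\boldsymbol f$ satisfies*

$$
\boldsymbol g\in\mathcal A_r,\qquad J(\boldsymbol g)=J(\boldsymbol f),\qquad g_i\perp u_j\ \text{ for all } j<i.
$$

*Proof.* Factor the matrix $\big(c(f_i,u_j)\big)_{ij}$ as $\boldsymbol Q\boldsymbol R$. Then $c(g_i,u_j)=R_{ij}=0$ for $j<i$. As for any orthogonal $\boldsymbol Q$, we also have $c(g_i,g_j)=(\boldsymbol Q^T\boldsymbol Q)_{ij}=\delta_{ij}$ and $J(\boldsymbol g)=\sum_{k,l}(\boldsymbol Q\boldsymbol Q^T)_{kl}\,b(f_k,f_l)=J(\boldsymbol f)$. ∎

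## 5 Exact Kernelized Trade-Off

An *eigenfunction* with eigenvalue $\tau$ is a nonzero solution of

$$
\big((1-\lambda)\Sigma_{YX}^*\Sigma_{YX}-\lambda\Sigma_{SX}^*\Sigma_{SX}\big)u=\tau\,(\Sigma_{XX}+\gamma I)\,u. \tag{4}
$$

Equivalently, $b(u,h)=\tau\,c(u,h)$ for all $h\in\mathcal H_X$. Hence a unit eigenfunction has $q(u)=\tau$, and eigenfunctions with distinct eigenvalues are orthogonal.

Call $\boldsymbol u\in\mathcal A_r$ *leading* if its components are eigenfunctions for the $r$ largest eigenvalues $\tau_1\ge\dots\ge\tau_r$, counted with multiplicity. Being the largest means that, for each $i$, no eigenfunction in

$$
\mathcal W_i:=\{u_1,\dots,u_{i-1}\}^\perp
$$

has eigenvalue greater than $\tau_i$.

**Lemma 2.** *Let $\mathcal W\ne\{0\}$ be the orthogonal complement of a finite, possibly empty, set of eigenfunctions.*

*(a) Any maximizer or minimizer of $q$ on the unit sphere of $\mathcal W$ is an eigenfunction.*

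*(b) For every unit $g\in\mathcal W$, some eigenfunction in $\mathcal W$ has eigenvalue at least $q(g)$.*

*Proof.* Part (a) is the first-order condition for an extremum. For (b), dominated convergence makes $q$ continuous along weakly convergent sequences, which supplies the extrema. Appendix A gives the full argument. ∎

**Theorem 3** (Sadeghi et al., 2022, Theorem 3). *Every leading $\boldsymbol u\in\mathcal A_r$ is a global optimizer of (1), with value $\tau_1+\dots+\tau_r$.*

*Proof.* Given $\boldsymbol f\in\mathcal A_r$, take $\boldsymbol g$ from Lemma 1. Each $g_i$ is a unit vector in $\mathcal W_i$. No eigenfunction in $\mathcal W_i$ has eigenvalue above $\tau_i$, so Lemma 2(b) gives $q\le\tau_i$ on the unit sphere of $\mathcal W_i$. Therefore

$$
J(\boldsymbol f)=\sum_{i=1}^r q(g_i)\le\sum_{i=1}^r\tau_i=J(\boldsymbol u). \tag{5}
$$

∎

Because (5) holds term by term, its equality case is immediate, even when eigenvalues are repeated.

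**Corollary 3.1.** *Optimal Encoders: If a leading $r$-tuple exists, the optimizers of (1) are exactly the encoders $\boldsymbol Q\boldsymbol g$ with $\boldsymbol Q$ orthogonal and $\boldsymbol g$ leading.*

*Proof.* Equality in (5) forces each $g_i$ to maximize $q$ on the unit sphere of $\mathcal W_i$. By Lemma 2(a), $g_i$ is an eigenfunction with eigenvalue $\tau_i$. Conversely, orthogonal matrices preserve $\mathcal A_r$ and $J$. ∎

### 5.1 Existence of an Optimal Encoder

In infinite dimensions, negative eigenvalues can increase to zero without there being a largest among them. The next result shows that Theorem 3 nevertheless covers every instance of (1) that has a solution.

**Corollary 3.2.** *Existence: Problem (1) has an optimizer if and only if a leading $r$-tuple exists. This always holds when $\dim\mathcal H_X<\infty$. If it fails, then for some $0\le p<r$ there is a leading $p$-tuple on whose orthogonal complement $q$ is negative definite, and the supremum in (1) is $\tau_1+\dots+\tau_p$.*

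*Proof.* We maximize $q$ on successive orthogonal complements for as long as possible and then apply Lemma 1. Appendix B gives the details, together with a binary-target example that has no optimizer for any $r\ge2$. ∎

### 5.2 Empirical Trade-Off

Given samples $(\boldsymbol x_i,\boldsymbol y_i,\boldsymbol s_i)_{i=1}^n$, the empirical problem is (1) under the empirical distribution, with $\mathcal H_X$ replaced by $\mathrm{span}\{k_X(\boldsymbol x_i,\cdot)\}_{i=1}^n$. Let $\boldsymbol K_X,\boldsymbol K_Y,\boldsymbol K_S$ be the Gram matrices and let $\boldsymbol H=\boldsymbol I-\frac1n\boldsymbol 1\boldsymbol 1^T$. Write $\boldsymbol K_X=\boldsymbol L\boldsymbol L^T$ with $\boldsymbol L\in\mathbb R^{n\times d}$ of rank $d\ge r$, and put

$$
\boldsymbol B=\boldsymbol L^T\boldsymbol H\big((1-\lambda)\boldsymbol K_Y-\lambda\boldsymbol K_S\big)\boldsymbol H\boldsymbol L,\qquad
\boldsymbol C=\tfrac1n\boldsymbol L^T\boldsymbol H\boldsymbol L+\gamma\boldsymbol I.
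$$

**Corollary 3.3.** *Empirical Encoder: Let the columns of $\boldsymbol V$ be $\boldsymbol C$-orthonormal eigenvectors for the $r$ largest eigenvalues $\sigma_1,\dots,\sigma_r$ of $\boldsymbol B\boldsymbol v=\sigma\boldsymbol C\boldsymbol v$. Then*

$$
\boldsymbol f=\boldsymbol V^T\boldsymbol L^\dagger\,[k_X(\boldsymbol x_1,\cdot),\dots,k_X(\boldsymbol x_n,\cdot)]^T
$$

*solves the empirical problem, with value $n^{-2}\sum_{j=1}^r\sigma_j$.*

*Proof.* This is Theorem 3 in coordinates, which are computed in Appendix C. ∎

This recovers Theorem 4 of Sadeghi et al. (2022). The factor $n^{-2}$ appears in their derivation but is missing from their stated value.

## 6 Conclusion

The optimality of the leading eigenfunctions rests on two observations. Any encoder can be rotated so that its $i$-th component is orthogonal to the first $i-1$ eigenfunctions, and such a component contributes at most $\tau_i$. This comparison requires neither whitening nor an eigenbasis. It also determines the optimal encoders and the exact condition for their existence.

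## Appendix A. Proof of Lemma 2

**(a)** Let $v$ be the extremizer and $\tau=q(v)$. The form $b-\tau c$ is semidefinite on $\mathcal W$ and vanishes at $(v,v)$. By Cauchy–Schwarz, $b(v,h)=\tau c(v,h)$ for all $h\in\mathcal W$. If $h$ is one of the eigenfunctions defining $\mathcal W$, both sides vanish, since $b(v,h)$ is a multiple of $c(v,h)=0$. These eigenfunctions and $\mathcal W$ span $\mathcal H_X$, so $v$ solves (4).

**(b)** Let a bounded sequence $f_n$ converge weakly to $f$. Then $f_n\to f$ pointwise, so (2) and dominated convergence give $\mathbb E[(f_n(X)-f(X))^2]\to0$. By (3), $q(f_n)\to q(f)$. This has two consequences.

1. *The form $q$ tends to zero along every orthonormal sequence*, since such a sequence tends weakly to zero.
2. *If $q(w)\ge0$ for some unit $w\in\mathcal W$, then $q$ has a maximum on the unit sphere of $\mathcal W$.* Indeed, by weak compactness $q$ has a maximum $m\ge0$ on the unit ball. If $m>0$, homogeneity places the maximizer on the sphere. If $m=0$, then $w$ is a maximizer. The same argument applies to $-q$.

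If $q(g)\ge0$ or $\dim\mathcal W<\infty$, then $q$ has a maximum on the sphere, and (a) finishes the proof.

Otherwise, $q(g)<0$ and $\dim\mathcal W=\infty$. Item 2 always applies to one of $\pm q$, so by (a), $\mathcal W$ contains a unit eigenfunction. Passing to its orthogonal complement in $\mathcal W$ and repeating gives an infinite orthonormal sequence of eigenfunctions. By item 1, their eigenvalues tend to zero, so one of them exceeds $q(g)$. ∎

## Appendix B. Proof of Corollary 3.2

Choose $u_i$ to maximize $q$ on the unit sphere of $\{u_1,\dots,u_{i-1}\}^\perp$, for as long as the maximum exists. By Lemma 2(a), the $u_i$ are eigenfunctions. By maximality, they form a leading tuple with $\tau_i=q(u_i)$. If the process completes $r$ steps, as it must in finite dimensions, Theorem 3 gives an optimizer.

Suppose it stops after $p<r$ steps. Then $\mathcal W=\{u_1,\dots,u_p\}^\perp$ is infinite-dimensional, and $q<0$ on its unit sphere by item 2 of Appendix A. For any $\boldsymbol f\in\mathcal A_r$, apply Lemma 1 with $u_{p+1}=\dots=u_r=0$. We get $q(g_i)\le\tau_i$ for $i\le p$ and $q(g_i)<0$ for $i>p$, so

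$$
J(\boldsymbol f)<\tau_1+\dots+\tau_p.
$$

On the other hand, for an orthonormal sequence $(w_n)$ in $\mathcal W$, item 1 gives

$$
J(u_1,\dots,u_p,w_{n+1},\dots,w_{n+r-p})\longrightarrow\tau_1+\dots+\tau_p.
$$

The supremum therefore has the stated value and is not attained. By Theorem 3, no leading $r$-tuple exists. ∎

**An Example without an Optimizer:** Let $X=S\sim\mathcal N(0,1)$, let $\mathcal H_X=\mathcal H_S$ be a Gaussian RKHS, and let $Y=\mathbf 1_{\{X>0\}}$. Take $0<\lambda<1$ and $r\ge2$.

Every function of $Y$ is affine in $Y$. Hence $\Sigma_{YX}$ vanishes on $\mathcal K=\{f:\mathrm{Cov}(f(X),Y)=0\}$, which has codimension at most one. A nonzero $f\in\mathcal H_X$ is continuous and vanishes at infinity, so $\langle\Sigma_{SX}f,f\rangle_{\mathcal H_S}=\mathrm{Var}(f(X))>0$. Thus $q<0$ on $\mathcal K\setminus\{0\}$.

Suppose a leading $r$-tuple exists. Then $q\le\tau_2$ on the unit sphere of the infinite-dimensional space $\mathcal W_2$, so item 1 gives $\tau_1\ge\tau_2\ge0$. It follows that $q\ge0$ on $\mathrm{span}\{u_1,u_2\}$. This plane meets $\mathcal K$ nontrivially, a contradiction. By Corollary 3.2, problem (1) has no optimizer.

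## Appendix C. Proof of Corollary 3.3

For $f=\sum_i\theta_i k_X(\boldsymbol x_i,\cdot)$, put $\boldsymbol v=\boldsymbol L^T\boldsymbol\theta$. Since $\|f\|_{\mathcal H_X}^2=\boldsymbol v^T\boldsymbol v$ and $\boldsymbol L$ has rank $d$, the map $f\mapsto\boldsymbol v$ is a well-defined linear bijection onto $\mathbb R^d$. It is inverted by taking $\boldsymbol\theta=(\boldsymbol L^\dagger)^T\boldsymbol v$.

The sample values of $f$ form the vector $\boldsymbol L\boldsymbol v$. Under the empirical distribution, therefore,

$$
\Sigma_{SX}f=\frac1n\sum_{i=1}^n(\boldsymbol H\boldsymbol L\boldsymbol v)_i\,k_S(\boldsymbol s_i,\cdot),
$$

and likewise for $Y$. It follows that

$$
c(f,f)=\boldsymbol v^T\boldsymbol C\boldsymbol v,\qquad q(f)=n^{-2}\,\boldsymbol v^T\boldsymbol B\boldsymbol v.
$$

Equation (4) becomes $\boldsymbol B\boldsymbol v=n^2\tau\,\boldsymbol C\boldsymbol v$. The stated encoder is thus leading, with $\tau_j=n^{-2}\sigma_j$, and Theorem 3 applies. ∎
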